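\documentclass[twoside]{article}

\usepackage[margin=3.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=red,urlcolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}_D}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
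\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\spann}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Spillane--Szyld Bound for \\
Weighted, Preconditioned and Deflated GMRES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A short, self-contained proof is given of the convergence bound of Spillane and Szyld
for deflated GMRES. As in their work, the coefficient matrix has a positive definite
Hermitian part, and a Hermitian positive definite matrix serves as both preconditioner
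and weight. The two cases of their theorem are reduced to one, because in each of them
the deflation operator acts as an orthogonal projection on the vectors that GMRES
produces. The explicit bound for their spectral deflation space then follows from the
Pythagorean theorem. Under the same assumptions on the matrix, preconditioner and weight,
two extensions are obtained. The bound also holds when the two deflation spaces coincide,
with no invariance condition. For spectral deflation, the best possible bound on the
reduction achieved by one step is determined.
\end{abstract}

\tableofcontents

\section{Introduction}

This paper concerns the iterative solution of
\begin{equation}\label{eq:system}
\bA\bx = \bb, \quad \bA \in \mathbb K^{n\times n},
\end{equation}
over $\mathbb K = \mathbb R$ or $\mathbb C$, when $\bM = (\bA+\bA^*)/2$ is Hermitian
positive definite (hpd). Such a matrix $\bA$ is called positive definite (pd), and we
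write $\bN = \bA - \bM$ for its skew-Hermitian part.

The GMRES method \cite{SaadSchultz} is often supplemented with
\begin{itemize}
\item a preconditioner $\bH$,
\item a weight $\bW$, which defines the norm that is minimized \cite{Essai},
\item a deflation operator $\bP$, built from two $n\times m$ matrices $\bY$ and $\bZ$
\cite{GGLN}.
\end{itemize}
Spillane and Szyld \cite{SS24} call the combination WPD-GMRES. Their main result
\cite[Theorem~4]{SS24} assumes that $\bA$ is pd, that $\bH$ is hpd and that $\bW=\bH$.
It covers two cases: $\bY = \bH\bA\bZ$, and $\range(\bY)$ invariant under $\bH\bA^*$
(with a nondegeneracy condition). In both, the residuals satisfy
\begin{equation}\label{eq:intro}
\|\br_i\|_\bH^2 \le \Big(1 - \frac{\gamma}{\kappa}\Big)\, \|\br_{i-1}\|_\bH^2 ,
\end{equation}
where $\kappa$ is the ratio of the extreme eigenvalues of $\bH\bM$, and $\gamma$ compares
$\bA^{-1}$ with $\bM^{-1}$ on a subspace determined by the deflation. If the eigenvectors
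of $\bN\bz = \lambda\bM\bz$ with $|\lambda|>\tau$ are deflated, then
$\gamma \ge 1/(1+\tau^2)$ \cite[Theorems~5 and~6]{SS24}.

Our purpose is to prove these results, with the same hypotheses and constants, by a
simpler argument. In \cite{SS24}, each case has its own preparatory lemma and its own
chain of infima. The proof also uses a second projection $\mathbf Q_D$ and a list of
ranges and kernels, and breakdown is excluded through the theory of GMRES for singular
systems \cite{BrownWalker}. None of this is needed here. We observe that in both cases
$\bP$ agrees with the $\bH$-orthogonal projection onto $\ker(\bY^*)$ on every vector to
which it is applied in the Krylov process. Projecting a vector orthogonally onto a
subspace cannot increase its angle with a vector of that subspace. The deflation operator
can therefore be discarded, and one estimate for a single vector finishes both cases. For
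the spectral space, the Pythagorean theorem replaces the expansion of
$\ip{\bA^{-1}\by}{\by}$ in eigenvectors and the discussion of its real and imaginary
parts.

Several ingredients are due to others. Bounding GMRES by one minimal residual step goes
back to Eisenstat, Elman and Schultz \cite{EES}. Writing the gain of that step as a
product of two quotients is Starke's idea \cite{Starke}; see also
\cite{EiermannErnst,LiesenTichy}. It is used in \cite{SS24} and in Spillane's earlier
analysis without deflation \cite{Spillane}, and our Lemma~\ref{lem:vector} is its form
for one vector. The closest later work that we know of is \cite{SS25}, which derives
polynomial bounds of a different kind. There, for $\bY=\bH\bA\bZ$, the orthogonality of
$\bP$ is used to remove it from a field of values, and the $\bM$-orthogonal complement of
the spectral space plays the same role as below. Our Pythagorean step is the classical
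identity $\bA^*\bM^{-1}\bA = \bM + \bN^*\bM^{-1}\bN$; see, e.g., \cite{Mathias}.

Section~\ref{sec:prelim} fixes the setting. The main theorem is proved in
Section~\ref{sec:main} and the bound for the spectral space in
Section~\ref{sec:spectral}. Section~\ref{sec:ext}, on which these proofs do not depend,
contains two extensions under the same assumptions on $\bA$, $\bH$ and $\bW$. The first
is that \eqref{eq:intro} holds for $\bY=\bZ$, a choice for which \cite{SS24} gives no
general bound. The second improves the constant, which for the spectral space becomes the
best possible one for a single step.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\bA$ is pd, $\bH$ is hpd, $\bW=\bH$, and arithmetic is exact. We write
$\ip{\bx}{\by} = \by^*\bx$. For an hpd matrix $\bG$, we set
$\ip{\bx}{\by}_\bG = \ip{\bG\bx}{\by}$ and denote the associated norm by $\|\cdot\|_\bG$.
Since $\ip{\bN\bx}{\bx}$ has zero real part,
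\begin{equation}\label{eq:real}
|\ip{\bA\bx}{\bx}| \ge \Re\ip{\bA\bx}{\bx} = \|\bx\|_\bM^2 .
\end{equation}
The matrices $\bH\bM$ and $\bM\bH$ have the same eigenvalues, and they are self-adjoint
and positive in the $\bH^{-1}$ and $\bM^{-1}$ inner products, respectively. Let
$\lambda_{\min}$ and $\lambda_{\max}$ be their extreme eigenvalues and let
$\kappa = \lambda_{\max}/\lambda_{\min}$. Their Rayleigh quotients in these inner
products give
\begin{equation}\label{eq:rayleigh}
\|\bx\|_\bM^2 \ge \lambda_{\min}\|\bx\|_{\bH^{-1}}^2
\quad\text{and}\quad
\|\bv\|_\bH^2 \le \lambda_{\max}\|\bv\|_{\bM^{-1}}^2
\quad \text{for all } \bx, \bv .
\end{equation}

\subsection{Deflated GMRES in the preconditioner norm}

Let $\bY,\bZ\in\mathbb K^{n\times m}$ have rank $m<n$. (For $m=n$ there is nothing left
to solve iteratively.)

\begin{definition}\label{def:P}
When $\bY^*\bA\bZ$ is invertible, set
\[
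\bP = \bI - \bA\bZ(\bY^*\bA\bZ)^{-1}\bY^*, \qquad \cS = \ker(\bY^*), \qquad
\bB = \bP\bA\bH .
\]
When, in addition, $\bB$ is injective on $\cS$, set
\begin{equation}\label{eq:theta}
\theta = \inf_{\br\in\cS\setminus\{\bzero\}}
\frac{|\ip{\bB\br}{\br}_\bH|^2}{\|\bB\br\|_\bH^2\,\|\br\|_\bH^2}\cdot
\end{equation}
\end{definition}

Since $\bY^*\bP=\bzero$ and $\bP$ fixes $\cS$, the matrix $\bP$ is a projection onto
$\cS$. The number $\theta$ is denoted by $\theta(\bA,\bH,\bH,\bY,\bZ)$ in \cite{SS24}.

WPD-GMRES is applied to $\bB\bu=\bP\bb$, any solution of which gives the solution
$\bH\bu + \bZ(\bY^*\bA\bZ)^{-1}\bY^*(\bb-\bA\bH\bu)$ of \eqref{eq:system}. The iterate
$\bu_i$ minimizes the $\bH$-norm of the residual $\br_i = \bP\bb-\bB\bu_i$ over
$\bu_0+\cK_i$, where $\cK_i = \spann\{\br_0,\dots,\bB^{i-1}\br_0\}\subset\cS$.

If $\bB$ is injective on $\cS$, there is no premature breakdown: the minimizer is unique,
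and $\cK_{i+1}=\cK_i$ implies $\br_0\in\cK_i = \bB\cK_i$, that is, $\br_i=\bzero$.
Moreover, $\bu_{i-1}+\alpha\br_{i-1} \in \bu_0+\cK_i$ for every scalar $\alpha$, so
\begin{equation}\label{eq:step}
\|\br_i\|_\bH^2 \le \min_{\alpha\in\mathbb K}\|\br_{i-1}-\alpha\bB\br_{i-1}\|_\bH^2
\le (1-\theta)\,\|\br_{i-1}\|_\bH^2 .
\end{equation}
The second inequality is the formula for the distance from a point to a line. It remains
to bound $\theta$ from below.

\section{The convergence bound for $\bA$ pd and $\bH$ hpd}\label{sec:main}

For a subspace $\cV\ne\{\bzero\}$ of $\mathbb K^n$ and a vector $\bx\neq\bzero$, let
\[
\gamma(\cV) = \inf_{\bv\in\cV\setminus\{\bzero\}}
\frac{|\ip{\bA^{-1}\bv}{\bv}|}{\ip{\bM^{-1}\bv}{\bv}}
\qquad\text{and}\qquad
c(\bx) = \frac{|\ip{\bA\bx}{\bx}|^2}{\|\bA\bx\|_\bH^2\,\|\bx\|_{\bH^{-1}}^2}\cdot
\]
The only estimate that we need involves no deflation operator.

\begin{lemma}\label{lem:vector}
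If $\bx\ne\bzero$ and $\bA\bx\in\cV$, then $c(\bx)\ge\gamma(\cV)/\kappa$.
\end{lemma}

\begin{proof}
By \eqref{eq:real}, \eqref{eq:rayleigh} and the definition of $\gamma(\cV)$ with
$\bv=\bA\bx$,
\[
|\ip{\bA\bx}{\bx}| \ge \lambda_{\min}\|\bx\|_{\bH^{-1}}^2
\quad\text{and}\quad
|\ip{\bA\bx}{\bx}| \ge \gamma(\cV)\|\bA\bx\|_{\bM^{-1}}^2
\ge \frac{\gamma(\cV)}{\lambda_{\max}}\|\bA\bx\|_\bH^2 .
\]
Multiply the two inequalities.
\end{proof}

We can now prove the main theorem of \cite{SS24}.

\begin{theorem}[{\cite[Theorem~4]{SS24}}]\label{th:main}
Let $\bA$ be pd, $\bH$ hpd and $\bW=\bH$. Suppose that one of the following holds.
\begin{enumerate}
\item $\bY=\bH\bA\bZ$. In this case let $\cV=\ker(\bZ^*\bA^*\bA^{-1})$.
\item $\range(\bY)$ is invariant under $\bH\bA^*$, and
$\ker(\bY^*)\cap\range(\bH^{-1}\bZ)=\{\bzero\}$. In this case let $\cV=\ker(\bY^*)$.
\end{enumerate}
Then $\bY^*\bA\bZ$ is invertible, $\bB$ is injective on $\cS$, and
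$\theta\ge\gamma(\cV)/\kappa$.
\end{theorem}

\begin{proof}
Let $\bPi$ be the $\bH$-orthogonal projection onto $\cS$. We claim that
\begin{equation}\label{eq:claim}
\bA\bH\br\in\cV \quad\text{and}\quad \bB\br = \bPi\bA\bH\br
\quad\text{for all } \br\in\cS .
\end{equation}
In case 1, $\bY^*\bA\bZ=(\bA\bZ)^*\bH(\bA\bZ)$ is invertible, the formula for $\bP$ is
the usual formula for $\bPi$, and $\bZ^*\bA^*\bA^{-1}(\bA\bH\br)=\bY^*\br=\bzero$. In
case 2, $\bY^*\bA\bH=\bC\bY^*$ for some invertible $\bC$. Hence
$\bY^*\bA\bZ=\bC\,\bY^*\bH^{-1}\bZ$ is invertible, and $\bA\bH\br$ lies in $\cS=\cV$,
where $\bP$ and $\bPi$ are both the identity. This proves \eqref{eq:claim}.

Take $\br\in\cS\setminus\{\bzero\}$ and put $\bx=\bH\br$, so that $\bB\br=\bPi\bA\bx$.
Since $\bPi$ is $\bH$-orthogonal and fixes $\br$,
\begin{equation}\label{eq:compare}
\ip{\bB\br}{\br}_\bH=\ip{\bA\bx}{\bx}, \qquad
\|\bB\br\|_\bH\le\|\bA\bx\|_\bH, \qquad
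\|\br\|_\bH\le\|\bx\|_{\bH^{-1}},
\end{equation}
the last relation being an equality. The first relation and \eqref{eq:real} show that
$\bB\br\neq\bzero$. Together, the three show that the quotient in \eqref{eq:theta} is at
least $c(\bx)$, which is at least $\gamma(\cV)/\kappa$ by Lemma~\ref{lem:vector}.
\end{proof}

Combined with \eqref{eq:step}, the theorem gives \eqref{eq:intro} with
$\gamma=\gamma(\cV)$.

\section{The spectral deflation space}\label{sec:spectral}

\begin{definition}[\cite{SS24}]\label{def:Z}
For $\tau>0$, let $\cZ\subset\mathbb C^n$ be the span of the vectors $\bz$ that satisfy
$\bN\bz=\lambda\bM\bz$ for some $\lambda$ with $|\lambda|>\tau$.
\end{definition}

When $\bA$ is real, $\cZ$ is closed under conjugation and so has a real basis. An
equality such as $\range(\bZ)=\cZ$ then refers to the complex span of the columns. The
next lemma holds for all complex vectors, so the real case needs no separate treatment.

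\begin{lemma}\label{lem:spectral}
We have $\bA\cZ=\bA^*\cZ$, and every $\bv\perp\cZ$ satisfies
$\ip{\bM^{-1}\bv}{\bv}\le(1+\tau^2)\,|\ip{\bA^{-1}\bv}{\bv}|$.
\end{lemma}

\begin{proof}
The matrix $\bT=\bM^{-1}\bN$ is skew-adjoint in the $\bM$ inner product. By the spectral
theorem, its eigenvalues lie on the imaginary axis, and $\|\bT\bx\|_\bM\le\tau\|\bx\|_\bM$
whenever $\bx$ is $\bM$-orthogonal to $\cZ$. In particular $\bI\pm\bT$ map $\cZ$ onto
itself. Since $\bA=\bM(\bI+\bT)$ and $\bA^*=\bM(\bI-\bT)$, we get
$\bA\cZ=\bM\cZ=\bA^*\cZ$.

If $\bv=\bA\bx\perp\cZ$, then $\bx\perp\bA^*\cZ=\bM\cZ$, so $\bx$ is $\bM$-orthogonal to
$\cZ$. As $\Re\ip{\bT\bx}{\bx}_\bM=0$, the Pythagorean theorem and \eqref{eq:real} give
\[
\ip{\bM^{-1}\bv}{\bv}=\|\bx+\bT\bx\|_\bM^2=\|\bx\|_\bM^2+\|\bT\bx\|_\bM^2
\le(1+\tau^2)\|\bx\|_\bM^2\le(1+\tau^2)\,|\ip{\bx}{\bv}| . \qedhere
\]
\end{proof}

\begin{theorem}[{\cite[Theorem~6]{SS24}}]\label{th:spectral}
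In the setting of Theorem~\ref{th:main}, suppose that $\range(\bZ)=\cZ$ in case~1, or
that $\range(\bY)=\cZ$ in case~2. Then
\[
\theta\ge\frac{1}{\kappa\,(1+\tau^2)}\cdot
\]
\end{theorem}

\begin{proof}
Every $\bv\in\cV$ is orthogonal to $\cZ$. In case 2 this is the definition of $\cV$, and
in case 1 it follows from $\bA^{-1}\bv\perp\bA\cZ=\bA^*\cZ$. Lemma~\ref{lem:spectral}
gives $\gamma(\cV)\ge1/(1+\tau^2)$, and Theorem~\ref{th:main} applies.
\end{proof}

This completes the proof of the bounds of \cite{SS24} stated in the introduction.

\section{Two extensions}\label{sec:ext}

\subsection{The case $\bY=\bZ$}

The space $\cZ$ need not be invariant under $\bH\bA^*$, which limits the use of case 2 in
Theorem~\ref{th:spectral}; see \cite[Remark~5]{SS24}. For $\bY=\bZ$ the invariance
condition can be dropped, because \eqref{eq:compare} holds with another choice of $\bx$.
This choice is suggested by the known link between the deflated operator and a
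compression of $\bA^{-1}$, which is used in \cite{Gaul} to describe its spectrum.

\begin{theorem}\label{th:galerkin}
Let $\bA$ be pd, $\bH$ hpd and $\bW=\bH$. Let $\bY=\bZ$ have rank $m<n$, and set
$\cV=\ker(\bZ^*)$. Then the conclusions of Theorem~\ref{th:main} hold. If
$\range(\bZ)=\cZ$, then $\theta\ge1/\big(\kappa(1+\tau^2)\big)$.
\end{theorem}

\begin{proof}
The matrix $\bZ^*\bA\bZ$ is pd, hence invertible. Take $\br\in\cS\setminus\{\bzero\}$ and
put $\bx=\bA^{-1}\bB\br$, so that $\bA\bx=\bB\br\in\cS=\cV$. By Definition~\ref{def:P},
$\bx-\bH\br$ belongs to $\range(\bZ)=\cS^\perp$. Therefore
\[
\ip{\by}{\br}_\bH=\ip{\by}{\bx} \quad\text{for all } \by\in\cS .
\]
With $\by=\bB\br$, this is the first relation in \eqref{eq:compare}. With $\by=\br$, it
gives $\|\br\|_\bH^2=\ip{\br}{\bx}\le\|\br\|_\bH\|\bx\|_{\bH^{-1}}$, which is the third
relation and shows that $\bx\ne\bzero$. The second relation is an equality. We conclude
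as in Theorem~\ref{th:main}, and the last statement follows from
Lemma~\ref{lem:spectral}.
\end{proof}

\subsection{The best constant for one step}

In all three cases we have bounded $\theta$ from below by the infimum of $c(\bx)$ over
$\bx\neq\bzero$ with $\bA\bx\in\cV$. Any improvement of Lemma~\ref{lem:vector} thus
carries over to WPD-GMRES. One is provided by \eqref{eq:BH} below, a version of the
Kantorovich inequality for two vectors. It goes back to Bauer and Householder
\cite{BauerHouseholder} and is familiar from the analysis of inexact preconditioning
\cite{GolubYe}. We include its proof.

\begin{theorem}\label{th:sharp}
Under the hypotheses of Theorem~\ref{th:main} or Theorem~\ref{th:galerkin}, the number
$\gamma=\gamma(\cV)$ is at most $1$, and
\begin{equation}\label{eq:sharpgamma}
\theta\ge\frac{4\kappa\gamma}{\big(\kappa+1+(\kappa-1)\sqrt{1-\gamma}\,\big)^2}
\ge\frac{\gamma}{\kappa}\cdot
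\end{equation}
If $\cZ$ is deflated as in Theorem~\ref{th:spectral} or Theorem~\ref{th:galerkin}, then
\begin{equation}\label{eq:sharptau}
\theta\ge\frac{4\kappa}{\big((\kappa+1)\sqrt{1+\tau^2}+(\kappa-1)\tau\big)^2}\cdot
\end{equation}
For every $\kappa\ge1$ and $\tau>0$, and in each of the three cases, equality holds in
\eqref{eq:sharptau} for some real problem with $n=4$ and $m=2$.
\end{theorem}

\begin{proof}
Let $\bx\ne\bzero$ with $\bA\bx\in\cV$. Let $\bp$ and $\bq$ be $\bM^{-1}\bA\bx$ and $\bx$
scaled to unit $\bM$-norm, and define $\psi\in[0,\pi/2]$ by
$\cos\psi=|\ip{\bp}{\bq}_\bM|$. By \eqref{eq:real},
\[
\cos^2\psi=\frac{|\ip{\bA\bx}{\bx}|}{\|\bA\bx\|_{\bM^{-1}}^2}\times
\frac{|\ip{\bA\bx}{\bx}|}{\|\bx\|_\bM^2}\ge\gamma ,
\]
so $\gamma\le1$. Put $s=\sqrt\kappa$. The matrix
$\bG=\bH\bM/\sqrt{\lambda_{\min}\lambda_{\max}}$ is $\bM$-self-adjoint with spectrum in
$[1/s,s]$, and
\[
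c(\bx)=\frac{\cos^2\psi}{\ip{\bG\bp}{\bp}_\bM\,\ip{\bG^{-1}\bq}{\bq}_\bM}\cdot
\]
The $\bM$-self-adjoint matrix $\bD=(\bp\bp^*-\bq\bq^*)\bM$ has rank at most two, with
$\tr\bD=0$ and $\tr\bD^2=2\sin^2\psi$. Hence $\bD=\sin\psi\,(\be\be^*-\bff\bff^*)\bM$ for
some vectors $\be$, $\bff$ of unit $\bM$-norm, and
\[
\ip{\bG\bp}{\bp}_\bM-\ip{\bG\bq}{\bq}_\bM=\tr(\bG\bD)
=\sin\psi\,\big(\ip{\bG\be}{\be}_\bM-\ip{\bG\bff}{\bff}_\bM\big)\le(s-1/s)\sin\psi .
\]
Since $t+1/t\le s+1/s$ on $[1/s,s]$, we also have
$\ip{\bG\bq}{\bq}_\bM+\ip{\bG^{-1}\bq}{\bq}_\bM\le s+1/s$. Adding the two bounds and using
the arithmetic-geometric mean inequality, we obtain
\begin{equation}\label{eq:BH}
2\sqrt{\ip{\bG\bp}{\bp}_\bM\,\ip{\bG^{-1}\bq}{\bq}_\bM}\le s+1/s+(s-1/s)\sin\psi .
\end{equation}
Thus $c(\bx)\ge4\kappa\cos^2\psi/\big(\kappa+1+(\kappa-1)\sin\psi\big)^2$. This expression
increases with $\cos^2\psi$, which gives the first inequality in \eqref{eq:sharpgamma}.
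The second follows from $\sqrt{1-\gamma}\le1$. For the spectral space,
$\gamma\ge1/(1+\tau^2)$ gives \eqref{eq:sharptau}.

For equality, take
\[
\bA=\diag\left(
\begin{pmatrix}1&-\tau\\ \tau&1\end{pmatrix},
\begin{pmatrix}1&-2\tau\\ 2\tau&1\end{pmatrix}\right), \qquad
\bH=\diag(1,\kappa,1,1),
\]
and let $\bZ$ consist of the last two columns of $\bI$. Then $\bM=\bI$, and
$\range(\bZ)=\cZ$ is invariant under $\bH\bA^*$. The choice $\bY=\bH\bA\bZ$ falls under
case 1, and the choice $\bY=\bZ$ under both case 2 and Theorem~\ref{th:galerkin}. For
either choice, $\bP=\diag(1,1,0,0)$. Let $\psi=\arctan\tau$, $\beta=\pi/4-\psi/2$ and
$\bx=(\cos\beta,\sin\beta,0,0)^\top$. For $\br=\bH^{-1}\bx$, the quotient in
\eqref{eq:theta} equals $c(\bx)$. The first block of $\bA$ is the rotation by $\psi$
divided by $\cos\psi$, so
\[
\ip{\bA\bx}{\bx}=1, \quad
\|\bA\bx\|_\bH^2=\frac{\kappa+1+(\kappa-1)\sin\psi}{2\cos^2\psi}, \quad
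\|\bx\|_{\bH^{-1}}^2=\frac{\kappa+1+(\kappa-1)\sin\psi}{2\kappa}\cdot
\]
Hence $c(\bx)$ is the right-hand side of \eqref{eq:sharptau}.
\end{proof}

\begin{remark}
The ratio of \eqref{eq:sharptau} to the bound in Theorem~\ref{th:spectral} lies between
$1$ and $4$. The optimality concerns $\theta$, that is, the worst case for a single step.
Over several steps, GMRES may converge much faster than \eqref{eq:step} predicts.
\end{remark}

\section{Conclusions}

For $\bA$ pd and $\bW=\bH$ hpd, both cases of the Spillane--Szyld theorem reduce to one
inequality for a single vector, once the deflation operator is recognized as an
orthogonal projection on the relevant vectors. The bound for the spectral space needs in
addition only the spectral theorem and the Pythagorean theorem. The same reduction shows
that this space can be used with $\bY=\bZ$ and any hpd preconditioner, and it leads to
the best one-step bound in terms of $\kappa$ and $\tau$.

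\end{document}
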